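\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\bf e}}
\newcommand{\U}{\mathcal{U}_\alpha}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The sharp restricted isometry threshold of exact optimal $k$-thresholding, with and without heavy-ball momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal $k$-thresholding selects the support of each iterate by solving a binary least squares problem. Its known restricted isometry bounds, with or without heavy-ball momentum, are lower than those of $\ell_1$-minimization, so they do not show that the binary problem is worth solving. We determine the limit of the method when this problem, which is NP-hard in general, is solved exactly. With step size $9/8$ and zero or small momentum, the method and its pursuit version recover every $k$-sparse vector, stably and at a linear rate, whenever $\delta_{2k}<7/9$. This passes the sharp bound $1/\sqrt2$ of $\ell_1$-minimization. For every $k\ge2$ the constant $7/9$ is optimal: above it there are instances with a wrong point that no choice of step sizes and momenta can leave. The original algorithms with unit step have the threshold $0.7625\ldots$. For even $k$ and constant steps, the threshold for $\delta_k$ lies between $0.28$ and $2/7$. For a line-search version with input sparsity $s\ge k$ we obtain a bound in closed form, which is sharp as $k\to\infty$ with $s/k$ fixed. The guarantee for the pursuit version without momentum extends to smooth losses whose restricted condition number is below $8$.
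\end{abstract}

\section{Introduction}\label{sec-intro}

Recovering a vector from fewer linear measurements than unknowns is a basic task in signal and image processing. In the sparse linear inverse problem one observes
\begin{equation}\label{model}
y=Ax+\nu,
\end{equation}
where $A\in\R^{m\times n}$ with $m<n$, the vector $\nu$ is noise, and $x$ is $k$-sparse or close to a $k$-sparse vector. Two standard formulations are the sparse least squares problem
\begin{equation}\label{l0}
\min_u\{\|y-Au\|_2^2:\ \|u\|_0\le k\}
\end{equation}
and the $\ell_1$-minimization problem $\min_u\{\|u\|_1: Au=y\}$.

Recovery methods are commonly compared through the restricted isometry constants $\delta_j$ of $A$ \cite{CT05}. Every $k$-sparse vector is determined by its measurements when $\delta_{2k}<1$. It is then the global minimizer of \eqref{l0}, and also of an $\ell_q$ problem with small $q$ \cite{WLZ15}. For $\ell_1$-minimization the sharp bounds are $\delta_{2k}<1/\sqrt2$ \cite{CZ14,DG09} and, for $k\geq 2$, $\delta_k<1/3$ \cite{CZ13}. The published bounds for hard thresholding are more restrictive. Examples are $\delta_{3k}<1/\sqrt3$ for hard thresholding pursuit \cite{F11} and $\delta_{3k}<(\sqrt5-1)/2$ for iterative hard thresholding \cite{ZL23}.

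Hard thresholding keeps the largest entries of a vector $u$ whatever their effect on the residual. Zhao \cite{Z20} proposed to keep the entries that fit the data best, by solving
\begin{equation}\label{OT}
\min_w\{\|y-A(u\circ w)\|_2^2:\ \e^Tw=k,\ w\in\{0,1\}^n\},
\end{equation}
where $\circ$ is the entrywise product and $\e$ is the vector of ones. Applying \eqref{OT} after a gradient step gives the optimal $k$-thresholding (OT) algorithm. Adding a least squares fit on the selected support gives optimal $k$-thresholding pursuit (OTP). Zhao proved that both converge when $\delta_{2k}$ is below a constant close to $0.54$. Zhao and Luo \cite{ZL21} obtained a bound of about $0.227$ for $\delta_{\bar k}$, where $\bar k$ is $k$ rounded up to an even number. Variants and convex relaxations are studied in \cite{MZKS22,XZ21,Z20,ZL21}.

Sun, Zhou and Zhao \cite{SZZ23} added a step size $\alpha$ and a heavy-ball term with parameter $\beta$. They showed that the resulting algorithms, HBOT and HBOTP, converge for suitable $(\alpha,\beta)$ when $\delta_{\bar k}<0.2274$. All these bounds lie inside the range that $\ell_1$-minimization already covers. Two questions therefore remain. Does the exact solution of \eqref{OT} give a guarantee that $\ell_1$-minimization lacks? Can the step size and the momentum extend that guarantee? Neither answer follows from the theory of \eqref{l0}, since the amplitudes in \eqref{OT} are frozen at inaccurate values.

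In this paper we answer both questions. The main results are as follows.
\begin{itemize}
\item HBOT and HBOTP with $\alpha=9/8$ and zero or small momentum converge linearly and stably from all $k$-sparse initial points if $\delta_{2k}<7/9$ (Theorem \ref{thm-main}). In particular, they succeed on matrices from \cite{CZ14,DG09} on which $\ell_1$-minimization fails.
\item For $k\ge2$, no rule for choosing $\alpha$ and $\beta$, even an adaptive one, gives such a guarantee with a constant larger than $7/9$ (Theorem \ref{thm-sharp}). For $k\ge3$ and constant parameters with $\beta<1$, HBOTP can fail above $7/9$ even when it starts from zero (Theorem \ref{thm-zero}).
\item For each constant step size and $\beta=0$, an explicit number $\rho(\alpha,\delta)$ decides the matter: recovery is guaranteed under $\delta_{2k}\le\delta$ if $\rho<1$, and it is not if $\rho>1$. The original OT and OTP have the threshold $0.7625\ldots$.
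\item The bound $0.2274$ of \cite{SZZ23} can be raised to $0.28$ by taking $\alpha=3/2$. No constant step size gives a guarantee for $\delta_k$ beyond $2/7\approx0.2857$.
\item For OTP with a line search and input sparsity $s\ge k$, we give a bound for $\delta_{s+k}$ that is sharp as $k\to\infty$ with $s/k$ fixed (Theorems \ref{thm-LS} and \ref{thm-sharp}).
\item The bound $7/9$ corresponds to the condition number $8$. In this form the guarantee for OTP holds for nonquadratic smooth losses (Theorem \ref{thm-f}).
\end{itemize}
The table compares the thresholds, with $\kappa=(1+\delta_{s+k})/(1-\delta_{s+k})$ in the last row. Optimal thresholding is stronger than $\ell_1$-minimization at order $2k$, and weaker at order $k$ and at high orders.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Quantity & Earlier bound & This paper & $\ell_1$-minimization\\
\hline
$\delta_{2k}$, unit step & $\approx0.54$ & $0.7625\ldots$ & $0.7071\ldots$\\
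$\delta_{2k}$, best parameters & $\approx0.54$ & $7/9$ & $0.7071\ldots$\\
$\delta_k$, even $k$, best constant step & $\approx0.227$ & between $0.28$ and $2/7$ & $1/3$\\
$s/k$ needed, large $\kappa$ and $k$ & -- & $\sim4\kappa^2/27$ & $\sim\kappa/4$\\
\hline
\end{tabular}
\end{center}

The last row relates to a known trade-off. Iterative hard thresholding uses $s$ of order $\kappa^2k$ \cite{JTK14}, while other thresholding rules and adaptive regularization reach order $\kappa k$ \cite{AS21,LB20}. A conditional hardness result for sublinear powers of $\kappa$ is given in \cite{LMW26}. Our result shows that choosing the best mask and the best step size does not by itself remove the quadratic dependence.

We make no claim of polynomial running time. The theorems concern the algorithms that solve the binary problem exactly, and they do not cover the relaxed algorithms of \cite{SZZ23,Z20}.

As in \cite{SZZ23,Z20,ZL21}, we compare the optimal mask with the mask of the true support. Those proofs pass from the residual to the Euclidean error and back, and they lose a factor each time. We stay with the residual and use the fact that the entries entering and leaving the support must interact through $A^TA$. The counterexamples are rank-one perturbations of the identity, a device used for $\ell_1$-minimization in \cite{CZ13,CZ14,DG09}.

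Section \ref{sec-pre} contains notation, two standard inequalities and the algorithms. HBOT and HBOTP are analyzed in Section \ref{sec-main}. Section \ref{sec-ext} treats larger input sparsity and general losses. The counterexamples are constructed in Section \ref{sec-sharp}.

\section{Preliminary and algorithms}\label{sec-pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $t_+=\max\{t,0\}$. For an index set $W$ with complement $\overline W$, the vector $v_W$ equals $v$ on $W$ and vanishes elsewhere. The space of vectors supported in $W$ is $\R^W$, and $A_W$ consists of the columns of $A$ indexed by $W$. A set of $k$ indices of largest entries of $x$ in magnitude is denoted by $\mathcal L_k(x)$.

For the model \eqref{model} we put
\[
S=\mathcal L_k(x),\qquad x^*=x_S,\qquad \nu'=\nu+Ax_{\overline S},
\]
so that $|S|=k$ and $y=Ax^*+\nu'$. The noiseless gradient step and the noiseless least squares fit on a set $T$ are
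\[
\U(v)=v+\alpha A^TA(x^*-v),\qquad \Pi(T)=\arg\min_{v\in\R^T}\|A(x^*-v)\|.
\]
Unless stated otherwise, a number $\delta\in(0,1)$ comes with the abbreviations
\[
\mu=1-\delta,\qquad L=1+\delta,\qquad \kappa=L/\mu .
\]
Thus $\delta<7/9$ is equivalent to $\kappa<8$.

\subsection{Definitions and basic inequalities}

\begin{definition}[\cite{CT05}]
The restricted isometry constant $\delta_j$ of $A$ is the largest value of $\|A_W^TA_W-I\|$ over all sets $W$ with $|W|\le j$.
\end{definition}

The first lemma is the splitting argument behind the bounds of order $\bar k=2\lceil k/2\rceil$ in \cite{ZL21}.

\begin{lemma}\label{lem-split}
If $W$ and $R$ are disjoint sets with at most $k$ elements each, then $\|A_W^TA_R\|\le2\delta_{\bar k}$. Consequently $\delta_{2k}\le3\delta_{\bar k}$.
\end{lemma}

\begin{proof}
Split each set into two parts of size at most $\bar k/2$. Each of the four blocks of $A_W^TA_R$ lies in a principal submatrix of $A^TA-I$ of order at most $\bar k$, so its norm is at most $\delta_{\bar k}$. This gives the first bound. For the second, write a principal submatrix of order $2k$ as the sum of its block diagonal and off-diagonal parts.
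\end{proof}

\begin{lemma}[{\cite[Theorem 2.1.5]{N04}}]\label{lem-nest}
If $\varphi$ is convex on a Euclidean space and $\nabla\varphi$ is $\ell$-Lipschitz, then for all $v,v'$,
\[
\varphi(v)\ge\varphi(v')+\ip{\nabla\varphi(v')}{v-v'}+\frac1{2\ell}\|\nabla\varphi(v)-\nabla\varphi(v')\|^2 .
\]
\end{lemma}

\subsection{Algorithms}

\noindent\textbf{HBOT and HBOTP algorithms} \cite{SZZ23}. The input consists of $(A,y,k)$, two $k$-sparse vectors $x^0,x^1$, and parameters $\alpha>0$, $\beta\ge0$. For $p=1,2,\ldots$:
\begin{itemize}
\item[S1] Form $u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1})$.
\item[S2] Let $w^p$ be any solution of \eqref{OT} with $u=u^p$.
\item[S3] In HBOT, put $x^{p+1}=u^p\circ w^p$. In HBOTP, put $S^{p+1}=\supp(u^p\circ w^p)$ and let $x^{p+1}$ minimize $\|y-Av\|$ over $v\in\R^{S^{p+1}}$.
\end{itemize}
The choice $\alpha=1$, $\beta=0$ gives the original OT and OTP. We also study two variants of HBOTP, both with $\beta=0$.

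\medskip
\noindent\textbf{OTP-LS algorithm.} The input sparsity is an integer $s\ge k$, and $x^1$ is $s$-sparse. Steps S1 and S2 are merged: the residual $\|y-A(u^p\circ w)\|$ is minimized jointly over $\alpha\ge0$ and over $w\in\{0,1\}^n$ with $\e^Tw\le s$. Step S3 is unchanged.

\medskip
\noindent\textbf{OTP-$f$ algorithm.} For a differentiable loss $f$, take $u^p=x^p-\alpha\nabla f(x^p)$ in S1, and minimize $f$ in place of the residual in S2 and S3.

\section{Analysis of HBOT and HBOTP}\label{sec-main}

The analysis rests on the polynomial
\begin{equation}\label{Delta}
\Delta(a;r,q)=a^2-2a+rq-\frac{r(a+q)^2}{\kappa},\qquad r,q\ge0,\quad r+q\le\kappa-1 .
\end{equation}
Completing the square in $a$ gives
\begin{equation}\label{square}
\Delta(a;r,q)=\frac{\kappa-r}{\kappa}\Big(a-\frac{\kappa+rq}{\kappa-r}\Big)^2+\frac{rq(\kappa-2-r-q)-\kappa}{\kappa-r}.
\end{equation}
On the edge $r+q=\kappa-1$ we have $\kappa-r=1+q$ and $\kappa+rq=(1+r)(1+q)$. Hence
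\begin{equation}\label{edge}
1+\frac{\Delta(a;r,q)}{1+r}=\frac{(\kappa-r)(1+r-a)^2}{\kappa(1+r)}\qquad\text{if } r+q=\kappa-1 .
\end{equation}

The next lemma bounds the residual after all missing true indices are added and a set $R$ of false indices is removed.

\begin{lemma}\label{lem-exchange}
Let $T$ be an index set and $V=S\cup T$. Suppose that the eigenvalues of $G=A_V^TA_V$ lie in $[\mu,L]$, and let $\tilde x=\Pi(T)$. There are nonnegative numbers $r$ and $q_i$, $i\in T\setminus S$, with $r+\sum_iq_i\le\kappa-1$, such that for all $\alpha\in\R$ and all $R\subseteq T\setminus S$,
\begin{equation}\label{exchange}
\big\|A\big(x^*-\U(\tilde x)_{V\setminus R}\big)\big\|^2\le\Big(1+\frac{\Delta(\alpha L;r,q_R)}{1+r}\Big)\|A(x^*-\tilde x)\|^2,\qquad q_R=\sum_{i\in R}q_i .
\end{equation}
\end{lemma}

\begin{proof}
We work in $\R^V$. Put $h=x^*-\tilde x$ and $g=Gh/L$. If $h=0$, both sides vanish. Otherwise $g\ne0$, and by homogeneity we may assume $\|g\|=1$. The normal equations give $g_T=0$. Define
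\[
H=I-G/L\succeq0,\qquad z=Hh=h-g,\qquad r=\ip zg .
\]
Then $\|Ah\|^2=L\ip hg=L(1+r)$. The matrix $(LI-G)(G-\mu I)$ is positive semidefinite, so $\ip z{g-h/\kappa}\ge0$. Since $\ip zh=r+\|z\|^2$, this means
\begin{equation}\label{zbound}
\ip zh\le\kappa r,\qquad \|z\|^2\le(\kappa-1)r .
\end{equation}
In particular $r\ge0$. If $r>0$, put $q_i=h_i^2/r$. If $r=0$, then $z=0$ and $h_T=0$, and we put $q_i=0$. As $z_T=h_T$ and $g_T=0$, we have $\|z\|^2\ge r^2+\|h_{T\setminus S}\|^2$. Together with \eqref{zbound} this gives $r+\sum_iq_i\le\kappa-1$.

Let $a=\alpha L$. Since $\tilde x_R=-h_R$, we have $\U(\tilde x)_{V\setminus R}=\tilde x+v$ with $v=ag+h_R$. Moreover,
\[
\ip vg=a,\qquad \|v\|^2=a^2+rq_R,\qquad \ip vz=r(a+q_R).
\]
The Cauchy--Schwarz inequality for $H$ and \eqref{zbound} give $\ip vz^2\le\kappa r\,v^THv$. Therefore $v^THv\ge r(a+q_R)^2/\kappa$, which is also true when $r=0$. It follows that
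\[
\frac{\|A(h-v)\|^2-\|Ah\|^2}{L}=-2a+\|v\|^2-v^THv\le\Delta(a;r,q_R).
\]
Dividing by $1+r=\|Ah\|^2/L$ proves \eqref{exchange}.
\end{proof}

The worst case of the factor in \eqref{exchange} is described by the number $\rho(\alpha,\delta)\geq 0$ with
\begin{equation}\label{rho}
\rho(\alpha,\delta)^2=\max_{1-\delta\le\sigma\le1+\delta}\ (1-\alpha\sigma)^2\,\frac{2\sigma-1+\delta^2}{\sigma^2}.
\end{equation}
Let $t_0\approx0.6823$ be the real root of $t^3+t=1$, and put
\[
\delta^\sharp=(t_0^{-2}-2t_0^{-1}+2t_0)^{1/2}=0.7625\ldots .
\]

\begin{lemma}\label{lem-rho}
Let $\alpha>0$, $a=\alpha L$ and $\rho=\rho(\alpha,\delta)$.
\begin{itemize}
\item[\rm(i)] The maximum of $1+\Delta(a;r,q)/(1+r)$ over the triangle in \eqref{Delta} equals $\rho^2$. It is attained on the edge $r+q=\kappa-1$.
\item[\rm(ii)] We have $\rho^2\le\max\{(1-a)^2,\,1-a+\kappa/4\}$. Hence $\rho<1$ if
\begin{equation}\label{window}
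\frac1{4(1-\delta)}<\alpha<\frac2{1+\delta}.
\end{equation}
The step $\alpha=9/8$ satisfies \eqref{window} for every $\delta<7/9$.
\item[\rm(iii)] We have $|1-\alpha\sigma|\le\rho$ for $\sigma\in[\mu,L]$. If $\rho<1$, then $a<2$ and $\delta<7/9$.
\item[\rm(iv)] We have $\rho(1,\delta)<1$ for $\delta<\delta^\sharp$, and $\rho(1,\delta)>1$ for $\delta>\delta^\sharp$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{Delta},
\begin{equation}\label{average}
1+\frac{\Delta(a;r,q)}{1+r}=\frac{1}{1+r}(1-a)^2+\frac r{1+r}\Big(1+q-\frac{(a+q)^2}\kappa\Big).
\end{equation}
For fixed $q$ this is monotone in $r$. Its value at $r=0$ does not depend on $q$, so the maximum is attained on the edge. There, the substitution $\sigma=L/(1+r)\in[\mu,L]$ turns \eqref{edge} into $(1-\alpha\sigma)^2(L+\mu-\mu L/\sigma)/\sigma$. This is the function in \eqref{rho}, and (i) follows.

Since $t-t^2/\kappa\le\kappa/4$ for $t=a+q$, the last bracket in \eqref{average} is at most $1-a+\kappa/4$. This proves (ii).

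The fraction in \eqref{rho} equals $1$ at $\sigma=\mu$ and at $\sigma=L$. This gives the first claim of (iii), and shows that $\rho<1$ forces $a<2$. Suppose that $a<2$ and $\kappa\ge8$, and take $\sigma=4\mu/3$. Then $\alpha\sigma<1/3$, and the fraction equals $\frac34(1+\kappa/4)\ge\frac94$. Thus $\rho>1$, which completes (iii).

For (iv), put $t=1-\sigma$. For $t\ne0$, the function in \eqref{rho} is below (above) $1$ exactly when $\delta^2$ is below (above) $\chi(t)=t^{-2}-2t^{-1}+2t$. On $(-1,0)$ we have $\chi>1$. On $(0,1)$ we have $\chi'(t)=2(t^3+t-1)/t^3$, so the minimum is $\chi(t_0)=(\delta^\sharp)^2$. As $t_0<\delta^\sharp$, the claim follows.
\end{proof}

At order $\bar k$ we use a separate estimate.

\begin{lemma}\label{lem-orderk}
Let $\delta_{\bar k}\le0.28$, $\alpha=3/2$, $|T|\le k$ and $\tilde x=\Pi(T)$. Then
\[
\|A(x^*-\U(\tilde x)_S)\|\le0.99\,\|A(x^*-\tilde x)\|.
\]
\end{lemma}

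\begin{proof}
Put $G=A^TA/1.28$, $a=1.28\alpha=1.92$ and $R=T\setminus S$. Define $X=G_{SR}G_{RR}^{-1}G_{RS}$, with $X=0$ if $R$ is empty, and $Y=I-G_{SS}$. We have $G_{RR}\succeq\frac9{16}I$, and $\|G_{SR}\|\le\frac7{16}$ by Lemma \ref{lem-split}. Hence
\begin{equation}\label{XY}
0\preceq X\preceq\tfrac{49}{144}I,\qquad 0\preceq Y\preceq\tfrac7{16}I,\qquad I-X-Y\succeq\tfrac29I .
\end{equation}
Let $h=(x^*-\tilde x)_S$ and $g=(G(x^*-\tilde x))_S$. The vector $G(x^*-\tilde x)$ vanishes on $R$. Eliminating the entries in $R$ gives
\[
g=(I-X-Y)h,\qquad \|A(x^*-\tilde x)\|^2=1.28\ip hg .
\]
The vector to be estimated is $d=x^*-\U(\tilde x)_S=h-ag$. Expanding $d^T(I-X-Y)d+d^TXd$, we get
\begin{equation}\label{dk}
\frac{\|Ad\|^2}{1.28}=\ip hg-a(2-a)\|g\|^2-J,\qquad J=a^2g^TYg-\ip{h-2ag}{Xh}.
\end{equation}

We show that $J\ge0$. Put $\xi=Xh$ and $\zeta=Yh$, so that $g=h-\xi-\zeta$. From $(ag-h/2)^TY(ag-h/2)\ge0$ we obtain $a^2g^TYg\ge a\ip g\zeta-\ip h\zeta/4$. Thus
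\[
J\ge(2a-1)\ip h\xi+(a-\tfrac14)\ip h\zeta-2a\|\xi\|^2-a\|\zeta\|^2-3a\ip\xi\zeta .
\]
By \eqref{XY}, $\ip h\xi\ge\frac{144}{49}\|\xi\|^2$ and $\ip h\zeta\ge\frac{16}7\|\zeta\|^2$. Therefore
\[
J\ge4.5\|\xi\|^2+1.89\|\zeta\|^2-5.76\|\xi\|\|\zeta\|\ge0,
\]
because $5.76^2<4\cdot4.5\cdot1.89$. Finally, \eqref{XY} gives $\|g\|^2\ge\frac29\ip hg$. Since $1-\frac29a(2-a)<0.99^2$, the claim follows from \eqref{dk}.
\end{proof}

We can now state the main recovery result.

\begin{theorem}\label{thm-main}
Let $y=Ax+\nu$, and assume one of the following:
\begin{itemize}
\item[\rm(a)] $\delta_{2k}\le\delta$ and $\rho:=\rho(\alpha,\delta)<1$. This holds if $\delta<7/9$ and $\alpha=9/8$, and also if $\delta<\delta^\sharp$ and $\alpha=1$.
\item[\rm(b)] $\delta_{\bar k}\le0.28$ and $\alpha=3/2$. In this case put $\rho:=0.99$.
\end{itemize}
Let $\bar\rho=\rho$ for HBOTP and $\bar\rho=1-(1-\rho)^3/400$ for HBOT, and let $0\le\beta<(1-\bar\rho)/8$. Then, for all $k$-sparse $x^0,x^1$ and all $p\ge2$,
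\begin{equation}\label{error}
\|x^p-x_S\|\le11\,\theta^{p-2}\big(\|x^0-x_S\|+\|x^1-x_S\|\big)+\frac{30}{1-\theta}\|\nu'\|,
\end{equation}
where $\theta<1$ is the positive root of $\theta^2=(\bar\rho+4\beta)\theta+4\beta$.
\end{theorem}

\begin{proof}
In case (b) put $\delta=0.84$, so that $\delta_{2k}\le\delta$ by Lemma \ref{lem-split}. Using Lemma \ref{lem-rho}(iii) in case (a), we have in both cases
\[
\mu\ge0.16,\qquad\kappa\le12,\qquad\alpha L\le3,\qquad \|I-\alpha A_T^TA_T\|\le\rho\ \text{ for }|T|\le k .
\]
Moreover, for $|T|\le k$ and $\tilde x=\Pi(T)$,
\begin{equation}\label{contr}
\|A(x^*-\U(\tilde x)_S)\|\le\rho\|A(x^*-\tilde x)\|.
\end{equation}
In case (a) this is Lemma \ref{lem-exchange} with $R=T\setminus S$, combined with Lemma \ref{lem-rho}(i). In case (b) it is Lemma \ref{lem-orderk}.

\emph{Step 1: points that are not least squares fits.} For $v\in\R^T$ put
\[
D=\|A(x^*-v)\|,\qquad E=\|A(x^*-\tilde x)\|,\qquad F=\|A(v-\tilde x)\|.
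\]
Then $D^2=E^2+F^2$ and $\U(v)-\U(\tilde x)=(I-\alpha A^TA)(v-\tilde x)$. The principal submatrix of $I-\alpha A^TA$ on $S\cup T$ has norm at most $2$, and $2\sqrt\kappa\le7$. Hence \eqref{contr} yields
\begin{equation}\label{maskS}
\|A(x^*-\U(v)_S)\|\le\rho E+7F .
\end{equation}
We also have $\U(v)_T=\tilde x+(I-\alpha A_T^TA_T)(v-\tilde x)$. The vector $A(x^*-\tilde x)$ is orthogonal to the range of $A_T$, and $I-\alpha A_T^TA_T$ commutes with $A_T^TA_T$. Thus
\begin{equation}\label{maskT}
\|A(x^*-\U(v)_T)\|^2\le E^2+\rho^2F^2\le D^2-(1-\rho)F^2 .
\end{equation}
Given a $k$-sparse $v$, choose $T\supseteq\supp(v)$ with $|T|=k$. Use \eqref{maskS} if $F\le(1-\rho)D/14$, and \eqref{maskT} otherwise. In either case
\begin{equation}\label{anyv}
\min_{|W|=k}\|A(x^*-\U(v)_W)\|\le\Big(1-\frac{(1-\rho)^3}{400}\Big)D .
\end{equation}

\emph{Step 2: noise and momentum.} Put $D_p=\|A(x^*-x^p)\|$. Both algorithms satisfy $\|y-Ax^{p+1}\|\le\|y-Au^p_W\|$ for every $W$ with $|W|=k$, and
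\[
u^p=\U(x^p)+\alpha A^T\nu'+\beta(x^p-x^{p-1}).
\]
Here $\alpha\|A(A^T\nu')_W\|\le3\|\nu'\|$ and $\|A(x^p-x^{p-1})_W\|\le\sqrt\kappa(D_p+D_{p-1})$. Consequently
\begin{equation}\label{onestep}
D_{p+1}\le\min_{|W|=k}\|A(x^*-\U(x^p)_W)\|+4\beta(D_p+D_{p-1})+5\|\nu'\|.
\end{equation}
For HBOT we bound the minimum by \eqref{anyv}. For HBOTP and $p\ge2$ we use \eqref{maskS} with $T=S^p$ and $v=x^p$. Then $E\le D_p$. Also $F\le\|\nu'\|$, because $A(x^p-\tilde x)$ is the projection of $\nu'$ onto the range of $A_T$. For both algorithms we obtain
\begin{equation}\label{rec}
D_{p+1}\le(\bar\rho+4\beta)D_p+4\beta D_{p-1}+12\|\nu'\|,\qquad p\ge2 .
\end{equation}

\emph{Step 3: solving the recursion.} We treat \eqref{rec} as in \cite{SZZ23}. Since $\bar\rho+8\beta<1$, we have $\bar\rho+4\beta\le\theta<1$. The numbers $V_p=D_p+(\theta-\bar\rho-4\beta)D_{p-1}$ satisfy $V_{p+1}\le\theta V_p+12\|\nu'\|$. By \eqref{anyv} and \eqref{onestep} with $p=1$, we have $V_2\le3(D_0+D_1)+12\|\nu'\|$. Therefore
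\[
D_p\le3\theta^{p-2}(D_0+D_1)+\frac{12}{1-\theta}\|\nu'\|.
\]
The bounds $0.4\|x^j-x^*\|\le D_j\le\sqrt2\|x^j-x^*\|$ now give \eqref{error}.
\end{proof}

Without noise, the number of binary problems to be solved does not depend on the sizes of the entries of $x$. A result of this kind for hard thresholding pursuit was proved in \cite{BFH16}.

\begin{corollary}
Assume {\rm(a)} of Theorem \ref{thm-main}. Let $x$ be $k$-sparse, $\nu=0$ and $\beta=0$. Then HBOTP gives $x^p=x$ for all $p\ge2+k\lceil\log4/\log(1/\rho)\rceil$.
\end{corollary}

\begin{proof}
Let $c_1\ge\dots\ge c_k$ be the numbers $x_i^2$, $i\in S$, and put $t_i=\sum_{j\ge i}c_j$ and $t_{k+1}=0$. Let $c>0$ be the sum of some of the $c_j$, and choose $i$ with $t_{i+1}<c\le t_i$. The sum must contain a term $c_j$ with $j\le i$, so $2c>c_i+t_{i+1}=t_i$.

For $p\ge2$ we have $\mu c\le D_p^2\le Lc$ with $c=\|x_{S\setminus S^p}\|^2$. Thus every nonzero $D_p^2$ lies in one of the $k$ intervals $[\mu t_i/2,Lt_i]$, whose endpoints have ratio $2\kappa<16$. As $D_{p+1}\le\rho D_p$, each interval contains at most $\lceil\log4/\log(1/\rho)\rceil$ of these numbers.
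\end{proof}

\section{Analysis of OTP-LS and OTP-$f$}\label{sec-ext}

We first let the input sparsity exceed $k$. For $0<\tau\le1$ define
\[
\Gamma(\delta,\tau)=\delta^2+\frac{4\tau}{(1+\tau)^2}\cdot\frac{(\delta-1/3)_+^3}{1-\delta},\qquad
\psi_\tau=\frac{4\tau}{(1+\tau)^2}\Big(\frac{\kappa-2}3\Big)_+^3 .
\]
Substituting $\kappa=(1+\delta)/(1-\delta)$ shows that
\begin{equation}\label{Gamma}
\Gamma(\delta,\tau)=1-\frac{4(\kappa-\psi_\tau)}{(\kappa+1)^2}.
\end{equation}
Since $(\kappa-2)^3-27\kappa=(\kappa-8)(\kappa+1)^2$, the sign of $\Gamma(\delta,1)-1$ is that of $\delta-7/9$.

\begin{theorem}\label{thm-LS}
Let $y=Ax+\nu$, $s\ge k$ and $\delta_{s+k}\le\delta$. Assume that $\Gamma:=\Gamma(\delta,k/s)<1$, or equivalently that
\begin{equation}\label{curve}
\frac{(\kappa-2)^3}{\kappa}<\frac{27(s+k)^2}{4sk}.
\end{equation}
Then the iterates of OTP-LS satisfy, for $p\ge2$,
\[
\|x^p-x_S\|\le\sqrt\kappa\,\Gamma^{(p-2)/2}\|x^2-x_S\|+\frac{2\kappa+2}{\sqrt\mu\,(1-\sqrt\Gamma)}\|\nu'\|.
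\]
\end{theorem}

\begin{proof}
Put $\tau=k/s$. Fix $p\ge2$, apply Lemma \ref{lem-exchange} with $T=S^p$, and let $j=|T\setminus S|\le s$. We compare two choices of $R$. The first is $R_1=T\setminus S$. The second, as in the analysis of hard thresholding in \cite{JTK14}, removes as little as possible: $R_0$ consists of $(k+j-s)_+$ indices with the smallest values $q_i$. Both sets $V\setminus R$ have at most $s$ elements. Since $(k+j-s)_+\le\tau j$, we have $q_{R_0}\le\tau q_{R_1}$.

We claim that one of the two values $q=q_R$ satisfies
\begin{equation}\label{psi}
rq(\kappa-2-r-q)\le\psi_\tau .
\end{equation}
Put $e=\kappa-2-r$. The claim is clear if $e\le0$, so let $e>0$. Either $q_{R_1}\ge e/(1+\tau)\ge e/2$, or $q_{R_0}\le\tau e/(1+\tau)\le e/2$. In each case the value in question satisfies $q(e-q)\le\tau e^2/(1+\tau)^2$. As $r+e=\kappa-2$, we have $re^2\le4(\kappa-2)^3/27$, and \eqref{psi} follows.

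For this $R$, put $W=V\setminus R$ and choose $\alpha$ with $\alpha L=(\kappa+rq)/(\kappa-r)$. From $q\le\kappa-1-r$ we get $\alpha L\le1+r\le\kappa$. By \eqref{square}, \eqref{psi} and \eqref{Gamma}, the factor in \eqref{exchange} is at most
\[
1-\frac{\kappa-\psi_\tau}{(\kappa-r)(1+r)}\le1-\frac{4(\kappa-\psi_\tau)}{(\kappa+1)^2}=\Gamma .
\]

Let $P$ be the orthogonal projector onto the range of $A_T$. Then $A(x^p-\tilde x)=P\nu'$, and
\[
u:=x^p+\alpha A^T(y-Ax^p)=\U(\tilde x)+(x^p-\tilde x)+\alpha A^T(I-P)\nu' .
\]
Hence $\|A(u-\U(\tilde x))_W\|\le(\sqrt\kappa+\kappa)\|\nu'\|$. The pair $(\alpha,W)$ is feasible in OTP-LS, so $\|y-Ax^{p+1}\|\le\|y-Au_W\|$. With $D_p=\|A(x^*-x^p)\|$, we conclude that
\[
D_{p+1}\le\sqrt\Gamma\,D_p+(2\kappa+2)\|\nu'\|.
\]
Iterating this inequality and using $\delta_{s+k}\le\delta$ completes the proof.
\end{proof}

\begin{remark}
For large $\kappa$, condition \eqref{curve} reads $s/k>(4/27+o(1))\kappa^2$. The sharp condition $\delta_{s+k}<\sqrt{s/(s+k)}$ for $\ell_1$-minimization \cite{CZ14} reads $s/k>(\kappa-1)^2/(4\kappa)$.
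\end{remark}

We turn to general losses. For the rest of this section, $\mu$ and $L$ are positive constants with ratio $\kappa=L/\mu$. One can always arrange $\kappa\ge4$ by decreasing $\mu$.

\begin{theorem}\label{thm-f}
Suppose that the restriction of $f$ to each $\R^V$ with $|V|\le2k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $4\le\kappa<8$. Let $a=\alpha L$ satisfy $\kappa/4<a<2$, and define $\gamma\in(0,1)$ by
\[
\gamma^2=1-\min\{a(2-a),\ (a-\kappa/4)/2\}.
\]
Let $x^*$ be any $k$-sparse vector and $\varepsilon=\max_{|V|\le2k}\|\nabla f(x^*)_V\|$. Then the iterates of OTP-$f$ satisfy, for $p\ge2$,
\[
\|x^p-x^*\|\le\sqrt\kappa\,\gamma^{p-2}\|x^2-x^*\|+\frac{6\varepsilon}{\mu(1-\gamma)}.
\]
\end{theorem}

\begin{proof}
Choose $S\supseteq\supp(x^*)$ with $|S|=k$. Put
\[
F(v)=f(v)-f(x^*)-\ip{\nabla f(x^*)}{v-x^*},\qquad D(v)=\sqrt{2F(v)} .
\]
For $k$-sparse $v$ we have $\sqrt\mu\|v-x^*\|\le D(v)\le\sqrt L\|v-x^*\|$. Fix $p\ge2$. Let $T=S^p$, $V=S\cup T$ and $R=T\setminus S$, and take all gradients within $\R^V$. Let $\tilde x$ minimize $F$ on $\R^T$, and put $\tilde u=\tilde x-\alpha\nabla F(\tilde x)$.

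\emph{Step 1: we show that $D(\tilde u_S)\le\gamma D(\tilde x)$.} Define
\[
h=x^*-\tilde x,\quad g=-\nabla F(\tilde x)/L,\quad z=h-g,\quad r=\ip zg,\quad v=ag+h_R .
\]
Then $g_T=0$ and $\tilde u_S=\tilde x+v$. The function
\[
\varphi(\xi)=\tfrac12\|\xi\|^2-\ip g\xi-\big(F(\tilde x+\xi)-F(\tilde x)\big)/L
\]
is convex on $\R^V$, and its gradient is $\ell$-Lipschitz with $\ell=1-1/\kappa$. It satisfies $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla\varphi(h)=z$. Applying Lemma \ref{lem-nest} to $0$ and $h$ in both orders gives
\begin{equation}\label{phih}
\frac{\|z\|^2}{2\ell}\le\varphi(h)\le r+\|z\|^2-\frac{\|z\|^2}{2\ell}.
\end{equation}
In particular $\|z\|^2\le(\kappa-1)r$.

Next, add the lower bounds for $\varphi(v)$ that Lemma \ref{lem-nest} gives with $v'=0$ and $v'=h$. Using $\|\zeta\|^2+\|\zeta-z\|^2\ge\|z\|^2/2$ for $\zeta=\nabla\varphi(v)$, and then \eqref{phih}, we obtain
\[
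2\varphi(v)\ge\ip zv-r-\Big(1-\frac3{4\ell}\Big)\|z\|^2\ge\ip zv-\frac{\kappa r}4 .
\]
The last step uses $\ell\ge3/4$. Since $\ip zv=ar+\|h_R\|^2$, it follows that
\[
\frac{D(\tilde u_S)^2-D(\tilde x)^2}L=\|v\|^2-2\ip gv-2\varphi(v)\le-a(2-a)\|g\|^2-\Big(a-\frac\kappa4\Big)r .
\]
By \eqref{phih}, we also have $D(\tilde x)^2/L=2\varphi(h)+\|g\|^2-\|z\|^2\le\|g\|^2+2r$. These two bounds prove the claim.

\emph{Step 2: the perturbation.} Since $\nabla F(x^p)_T=-\nabla f(x^*)_T$, strong convexity gives $\|x^p-\tilde x\|\le\varepsilon/\mu$. The map $\xi\mapsto\xi-\alpha\nabla F(\xi)$ is nonexpansive on $\R^V$, because $\alpha L<2$. Hence $\|u^p_S-\tilde u_S\|\le\varepsilon/\mu+\alpha\varepsilon$. On $\R^S$ we have $\|\nabla F\|^2\le2LF$, so $D$ is $\sqrt L$-Lipschitz there. As $D(\tilde x)\le D(x^p)$, Step 1 gives
\[
D(u^p_S)\le\gamma D(x^p)+\Big(\sqrt\kappa+\frac2{\sqrt\kappa}\Big)\frac\varepsilon{\sqrt\mu}\le\gamma D(x^p)+\frac{4\varepsilon}{\sqrt\mu}.
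\]
Finally, $f(x^{p+1})\le f(u^p_S)$ implies
\[
D(x^{p+1})^2-D(u^p_S)^2\le2\varepsilon\|x^{p+1}-u^p_S\|\le\frac{2\varepsilon}{\sqrt\mu}\big(D(x^{p+1})+D(u^p_S)\big).
\]
Therefore $D(x^{p+1})\le\gamma D(x^p)+6\varepsilon/\sqrt\mu$, and the theorem follows by iteration.
\end{proof}

\section{Sharpness of the bounds}\label{sec-sharp}

In this section $x^*$ is $k$-sparse and $y=Ax^*$. The input sparsity is $s\ge k$, with $s=k$ for HBOT and HBOTP.

\begin{definition}
An $s$-sparse vector $\bar x\ne x^*$ is a \emph{trap for the step $\alpha$} if it minimizes $\|y-Av\|$ on its own support and the following holds for $u=\bar x+\alpha A^T(y-A\bar x)$: every minimizer $w$ of $\|y-A(u\circ w)\|$ over the binary vectors with $\e^Tw\le s$ satisfies $u\circ w=\bar x$.
\end{definition}

Our examples are specified by a positive definite matrix $G$. To obtain an underdetermined system, take $A=\operatorname{diag}(G^{1/2},B)$, where $B\in\R^{(N-1)\times N}$ satisfies $B^TB=I-\e\e^T/N$ and $N\ge(s+k)/\delta$. Then $\delta_{s+k}(B)\le\delta$, so only $G$ has to be checked.

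The signal, the iterates and the gradients all vanish on the second block. Its $N$ coordinates can fill unused places in a mask, so the constraints $\e^Tw=s$ and $\e^Tw\le s$ give the same thresholded vectors. We ignore this block from now on. If $x^0=x^1$ is a trap for the steps used, the momentum term vanishes and the iterates never move, whatever the values of $\beta$.

\subsection{Spurious fixed points}

Long steps fail for a simple reason.

\begin{lemma}\label{lem-long}
If $G=LI_k$, $x^*=\e$ and $\alpha L>2$, then $0$ is a trap for $\alpha$.
\end{lemma}

\begin{proof}
Selecting a coordinate raises its contribution to the squared residual from $L$ to $L(1-\alpha L)^2$.
\end{proof}

The other examples realize equality in Lemma \ref{lem-exchange}. Fix $L,r,b>0$ and $\kappa\ge1+r+b$, and put $c=\sqrt{r(\kappa-1-r-b)}$. Take disjoint index sets $P,Q$ with $1\le|P|\le|Q|$, and let $g$ and $g'$ be the unit vectors with equal positive entries on $P$ and on $Q$. If $c>0$, add one further index, with coordinate vector $e_o$. If $c=0$, put $e_o=0$. Define
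\begin{equation}\label{example}
\begin{gathered}
z=rg+\sqrt{rb}\,g'+ce_o,\qquad G=L\Big(I-\frac{zz^T}{\kappa r}\Big),\\
x^*=(1+r)g+(\kappa+c)e_o,\qquad \bar x=-\sqrt{rb}\,g'+\kappa e_o .
\end{gathered}
\end{equation}
Let $k=\|x^*\|_0$, $s=\|\bar x\|_0$ and $\tau=|P|/|Q|$.

\begin{lemma}\label{lem-trap}
The eigenvalues of $G$ are $L$ and $L/\kappa$. If $a=\alpha L$ satisfies $\Delta(a;r,b)>0$ and $\Delta(a;r,\tau b)>0$, then $\bar x$ is a trap for $\alpha$.
\end{lemma}

\begin{proof}
The eigenvalues follow from $\|z\|^2=(\kappa-1)r$. For $h=x^*-\bar x=g+z$ we have $\ip zh=\kappa r$, and hence $Gh=Lg$. Thus $\bar x$ is the least squares fit on its support, its squared residual is $L(1+r)$, and $u=\bar x+ag$.

If $c>0$, a mask that drops the index $o$ has squared residual at least $(L/\kappa)\kappa^2>L(1+r)$. Consider any other feasible mask. Suppose that it keeps a fraction $\lambda$ of $P$ and drops a fraction $\eta$ of $Q$. Feasibility means $\eta\ge\tau\lambda$. For $v=u\circ w-\bar x$ we have
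\[
\ip vg=\lambda a,\qquad\|v\|^2=\lambda a^2+\eta rb,\qquad\ip vz=r(\lambda a+\eta b).
\]
The squared residual therefore exceeds that of $\bar x$ by $L\Phi(\lambda,\eta)$, where
\[
\Phi(\lambda,\eta)=\lambda(a^2-2a)+\eta rb-\frac r\kappa(\lambda a+\eta b)^2 .
\]
This function is concave on the polygon $0\le\lambda\le1$, $\tau\lambda\le\eta\le1$. It vanishes at $(0,0)$, and its values at the other vertices are
\[
\Phi(0,1)=rb(1-b/\kappa),\qquad\Phi(1,\tau)=\Delta(a;r,\tau b),\qquad\Phi(1,1)=\Delta(a;r,b).
\]
These are positive, so $\Phi>0$ on the polygon except at $(0,0)$.
\end{proof}

\begin{theorem}\label{thm-sharp}
Let $0<\delta<1$. In each of the following cases there are a matrix $A$ with $m<n$ and a $k$-sparse $x^*$ with the stated properties.
\begin{itemize}
\item[\rm(i)] Let $s\ge k\ge2$ and $\Gamma\big(\delta,\frac{k-1}{s-1}\big)>1$; for $s=k$ this means $\delta>7/9$. Then $\delta_{s+k}\le\delta$, and a single vector is a trap for all real $\alpha$.
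\item[\rm(ii)] Let $s=k\ge1$, and fix $\alpha>0$ with $\rho(\alpha,\delta)>1$. Then $\delta_{2k}\le\delta$, and there is a trap for $\alpha$.
\item[\rm(iii)] Let $s=k\ge1$ and $\delta>2/7$, and fix $\alpha>0$. Then $\delta_k\le\delta$, and there is a trap for $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Use \eqref{example} with $L=1+\delta$, $\kappa=(1+\delta)/(1-\delta)$, $|P|=k-1$, $|Q|=s-1$ and
\[
r=\frac{\kappa-2}3,\qquad b=\frac{2r}{1+\tau}.
\]
By \eqref{Gamma}, the hypothesis says that $\psi_\tau>\kappa$. In particular $r>0$. Also $r+b\le\kappa-2$, so $c>0$ and the two sparsities are $k$ and $s$. For both $q=b$ and $q=\tau b$ we have
\[
rq(\kappa-2-r-q)=rq(2r-q)=r\tau b^2=\psi_\tau>\kappa .
\]
By \eqref{square}, $\Delta(a;r,q)>0$ for all real $a$, and Lemma \ref{lem-trap} applies.

(ii) Keep $L$ and $\kappa$ as in (i). By Lemma \ref{lem-rho}(i) and continuity, there are $r,b>0$ with $r+b=\kappa-1$ and $\Delta(\alpha L;r,b)>0$. Apply Lemma \ref{lem-trap} with $|P|=|Q|=k$.

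(iii) We may assume $\delta<1/3$. Put $L=1+\delta$. If $\alpha L>2$, use Lemma \ref{lem-long}. Otherwise take $|P|=|Q|=k$ and
\[
r=b=\frac{2\delta}{1-3\delta}>4,\qquad\kappa=1+2r
\]
in \eqref{example}. Then $G=(1+\delta)I-(2\delta/k)\e\e^T$, and its principal submatrices of order $k$ have eigenvalues in $[1-\delta,1+\delta]$. For $a\le2$, \eqref{edge} gives
\[
1+\frac{\Delta(a;r,r)}{1+r}=\frac{(1+r-a)^2}{1+2r}\ge\frac{(r-1)^2}{1+2r}>1 .
\]
Lemma \ref{lem-trap} applies again.
\end{proof}

\begin{remark}
Part (i) with $s=k$ shows that the constants $7/9$ in Theorem \ref{thm-main} and $8$ in Theorem \ref{thm-f} are optimal. It covers line searches and parameters that change from one iteration to the next. For $s>k$, it matches Theorem \ref{thm-LS} up to the replacement of $k/s$ by $(k-1)/(s-1)$. Part (ii) and Lemma \ref{lem-rho}(iv) show that $\delta^\sharp$ is the exact threshold of the original OT and OTP for arbitrary $k$-sparse initial points.
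\end{remark}

\subsection{Zero initialization}

The experiments in \cite{SZZ23} start from zero. For HBOTP with constant parameters, this choice does not raise the threshold.

\begin{theorem}\label{thm-zero}
Let $k\ge3$, $7/9<\delta<1$, $\alpha>0$ and $0\le\beta<1$. There are a matrix $A$ with $m<n$ and $\delta_{2k}\le\delta$, and a $k$-sparse $x^*$, such that HBOTP with $x^0=x^1=0$ gives the same vector $x^p=\bar x\ne x^*$ for all $p\ge2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem-long} we may assume $\alpha(1+\delta)\le2$. Choose $\delta'\in(7/9,\delta)$, and let $\mu,L,\kappa$ refer to $\delta'$. Then $\alpha L<2$ and $\kappa>8$.

On the indices $1,2,3$ take the matrix from Theorem \ref{thm-sharp}(i) with $P=\{1\}$, $Q=\{2\}$ and $o=3$. Here $z=(r,r,c)^T$ with $r=(\kappa-2)/3$. The off-diagonal entries of this block are negative, and $G_{22}=L(1-r/\kappa)<3L/4$. Hence
\begin{equation}\label{smallstep}
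\alpha(G_{22}+2\mu)<\alpha L<2 .
\end{equation}
Extend $G$ to order $k+1$ by putting $G_{jj}=\mu$ for $j\ge4$ and $G_{24}=G_{42}=t^{-2}$, with all other new entries zero. For large $t$ the eigenvalues lie in $[1-\delta,1+\delta]$. Set
\[
x_1^*=1+r,\qquad x_2^*=0,\qquad x_4^*=t^4,\qquad x_j^*=t\ \text{ for }j=3\text{ and }j\ge5 .
\]
Let $T=\{2,\dots,k+1\}$, $\bar x=\Pi(T)$ and $h=x^*-\bar x$. The vector $h$ is determined by $h_1=1+r$ and $(Gh)_T=0$. Therefore, as $t\to\infty$,
\begin{equation}\label{limit}
h\to(1+r,r,c,0,\dots,0)^T,\qquad Gh\to(L,0,\dots,0)^T .
\end{equation}
We show that for large $t$ the mask $T$ is selected at every iteration. The objective is $d^TGd$ with $d=x^*-u\circ w$.

\emph{The first iteration.} Here $u=\alpha Gx^*$. Thus $u_2=\alpha t^2+O(t)$, $u_j=\alpha G_{j3}t+O(1)$ for $j=1,3$, and $u_j=\alpha\mu x_j^*$ for $j\ge4$. We minimize over all binary masks, without the cardinality constraint.

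Switching $w_j$ from $0$ to $1$ lowers the objective for every $j\ge4$, since $0<\alpha\mu<2$; for $j=4$ the gain has order $t^8$ and the coupling contributes $O(t^4)$. Once $w_4=1$, switching on $w_2$ changes the objective by
\[
-\alpha\big(2-\alpha(G_{22}+2\mu)\big)t^4+O(t^3),
\]
which is negative by \eqref{smallstep}. Once $w_2=w_4=1$, switching on $w_j$ for $j\in\{1,3\}$ changes it by $2\alpha^2G_{j2}G_{j3}t^3+O(t^2)$. This is positive for $j=1$ and negative for $j=3$. So $T$ is the unique best mask, and it is feasible. Hence $x^2=\bar x$.

\emph{The second iteration, when $\beta>0$.} Now $u=(1+\beta)\bar x+\alpha Gh$. For $j\ge3$, keeping the index $j$ gives $d_j=-\beta x_j^*+O(1)$, and dropping it gives $d_j=x_j^*$. As $\beta<1$, every optimal mask keeps the index $4$. Given this, keeping $j=3$ or $j\ge5$ saves $(1-\beta^2)G_{jj}t^2+O(t)$. Keeping the index $2$ saves $2\beta(1+\beta)rt^2+o(t^2)$, through the term $2G_{24}d_2d_4$. The choice of $w_1$ has an effect of only $O(t)$. Thus every optimal mask contains $T$, and so equals $T$. Hence $x^3=\bar x$.

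\emph{All other iterations.} The momentum term vanishes, so $u=\bar x+\alpha Gh$. Dropping an index $j\ge3$ makes the objective at least $(1-\delta)t^2$, whereas the mask $T$ has a bounded objective. For the remaining masks, \eqref{limit} shows that the objective values converge to those of the three-dimensional example. There, keeping the index $2$ is strictly best. Hence $T$ is selected for large $t$, and the iterate stays at $\bar x$.
\end{proof}

\section{Conclusions}

When its binary subproblem is solved exactly, optimal $k$-thresholding has the sharp threshold $\delta_{2k}<7/9$. It therefore has a uniform guarantee beyond the range of $\ell_1$-minimization, although it does not reach the identifiability limit $\delta_{2k}<1$. The constant step $9/8$ attains the threshold, and neither a line search nor heavy-ball momentum can raise it. The advantage over $\ell_1$-minimization disappears at order $k$ with constant steps, and at high orders even with a line search. The exact threshold for $\delta_k$, which lies in $[0.28,2/7]$ for even $k$, is not determined here. The effect of momentum on the convergence rate and the sharp thresholds of the relaxed algorithms are also outside the scope of this paper.

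\end{document}
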